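# A Direct Proof of Duality for Semi-Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-unbalanced optimal transport (SUOT) fixes one marginal of a transport plan and penalizes the other by a Kullback–Leibler divergence. Mignon, Galerne, Hidane, Louchet and Mille derived its dual formulation from the Fenchel–Rockafellar theorem. We prove the same result, including attainment of the dual maximum, by moving mass between two entries of an optimal plan. The proof needs a minimum on a compact set, one derivative in one variable, and the inequality $e^s\geq 1+s$. It uses no separation, minimax or multiplier theorem, and no linear programming duality. Uniqueness of the potentials, the semi-dual formulation and the gradient formula follow in a few lines. For the entropy-regularized cost, a single contraction estimate yields duality and the convergence of both Sinkhorn schemes, with sharp rates.

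## 1 Introduction

When the patches of an image are compared with those of a reference, every patch of the image should be matched, but some patches of the reference are best ignored. Mignon *et al.* [12] model this asymmetry with the SUOT cost. Their central result is its dual formulation [12, Theorem 3], on which their semi-dual problem, ascent algorithm and gradient formula rest. In this paper, we show that the asymmetry also gives a very short proof of that result. Since the column sums of a plan are free, mass can be moved within one row without any compensation elsewhere, and this move alone produces the dual solution.

### 1.1 Related Work

**Duality for Unbalanced Transport**

Duality for transport with penalized marginals is established in great generality by Liero, Mielke and Savaré [11]; see also [6]. The proof in [12, Appendix A.1] rewrites SUOT in Fenchel–Rockafellar form, checks a qualification condition and computes two conjugates. A Lagrangian derivation, as in [13], is shorter on the page, but it delegates the exchange of an infimum and a supremum to a general theorem. A constructive route is the network simplex method of Agazzotti, Chambolle and Royer [1], which reaches an optimal primal-dual pair through pivots on forests and a termination argument. The easy half of duality, that every feasible pair of potentials gives a lower bound, is standard; see for instance [16, Proposition 3.2].

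**Markets and Congestion**

Up to a change of variables, SUOT is Shmyrev's program [15] for a linear Fisher market with budgets $a_i$ and utilities $b_je^{-c_{i,j}/\rho}$, in the notation below. Cole *et al.* [7, Lemma 4] obtain its dual by Lagrangian duality. It is also an instance of the variational problem for Cournot–Nash equilibria of Blanchet and Carlier [4], treated in the discrete case in [5]. That approach minimizes over the free marginal and relies on Kantorovich potentials. For logarithmic congestion, positivity of the minimizer is a separate step [4].

The idea of shifting mass towards a cheaper option is classical. It underlies Gibbs' lemma (see [8]) and the characterization of traffic equilibria by Beckmann, McGuire and Winsten [2]. Reading prices off a primal optimizer goes back at least to Eisenberg and Gale [9]. We borrow both ideas.

**Sinkhorn Iterations**

The contraction of the alternating iteration under a Kullback–Leibler penalty is known from [6, 14]. Mignon *et al.* [12, Theorem 11] use it, and handle the symmetric iteration of [10] by a separate two-step estimate. We treat both at once in a weighted maximum norm, a standard device for fixed-point iterations [3].

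### 1.2 Contributions and Plan of the Paper

Our contribution is a proof of [12, Theorem 3] that consists of two short steps and cites nothing. The routes above rely on a general duality theorem or on the analysis of an algorithm. Even a direct appeal to the Karush–Kuhn–Tucker theorem would first require showing that the free marginal is positive, since the objective is not differentiable otherwise. We allow marginal costs to equal $-\infty$, so that one inequality gives positivity and complementary slackness together. The potentials are then explicit, and their existence needs no further argument.

Section 2 states the duality theorem and its consequences. Section 3 treats the regularized problem and recovers the other theorem proved in [12], its Theorem 11. The proofs are in the appendices, and Appendix A.1 is the entire proof of the main result.

## 2 Semi-Unbalanced Optimal Transport

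We keep the notation of [12]. Let $\alpha=\sum_{i=1}^N a_i\delta_{x_i}$ and $\beta=\sum_{j=1}^M b_j\delta_{y_j}$ be probability measures on $\mathbb{R}^n$ with positive weights. Let $c$ be a continuous ground cost, and let $C$ be the matrix with entries $c_{i,j}=c(x_i,y_j)$. The vectors of row sums and column sums of a matrix $\pi$ are $\pi_1$ and $\pi_2$. We set

$$\Pi(a)=\{\pi\in\mathbb{R}_+^{N\times M}:\pi_1=a\},\qquad \Gamma(C)=\{(f,g)\in\mathbb{R}^N\times\mathbb{R}^M: f_i+g_j\leq c_{i,j}\text{ for all }i,j\}.$$

We only take divergences between probability vectors $u\geq0$ and $v>0$. For these, the definition used in [12] reduces to $\mathrm{KL}(u|v)=\sum_j u_j\log(u_j/v_j)$, with $0\log0=0$.

### 2.1 Primal and Dual Formulations

**Definition 1** (SUOT [12]). *For $\rho>0$,*

$$\mathrm{SUOT}^\rho(\alpha,\beta)=\min_{\pi\in\Pi(a)}P(\pi),\qquad P(\pi)=\langle C,\pi\rangle+\rho\,\mathrm{KL}(\pi_2|b). \tag{1}$$

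**Theorem 2** (Dual formulation [12, Theorem 3]). *For every $\rho>0$,*

$$\mathrm{SUOT}^\rho(\alpha,\beta)=\max_{(f,g)\in\Gamma(C)}D(f,g),\qquad D(f,g)=\langle a,f\rangle-\rho\sum_{j}b_j\big(e^{-g_j/\rho}-1\big). \tag{2}$$

See Appendix A.1 for the proof. To see why it works, think of $c_{i,j}+\rho\log(q_j/b_j)$, where $q=\pi_2$, as the price of sending mass from $x_i$ to $y_j$. An optimal plan uses only the cheapest destinations in each row. An empty destination would have price $-\infty$, so none is empty. The cheapest price in row $i$ is the potential $f_i$, and the surcharge $\rho\log(q_j/b_j)$ is $-g_j$.

### 2.2 Potentials, Semi-Dual Formulation and Gradient

The $c$-transform of $g\in\mathbb{R}^M$ is given by $g^c_i=\min_j(c_{i,j}-g_j)$. The open Laguerre cells of $g$ are

$$\mathcal{L}_j(g)=\{x\in\mathbb{R}^n: c(x,y_j)-g_j<c(x,y_k)-g_k\text{ for all }k\neq j\}.$$

The next two statements contain [12, Propositions 5 and 6].

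**Proposition 3** (Potentials and semi-dual formulation). *Problem (2) has exactly one solution $(f^\star,g^\star)$. For any optimal plan $\pi$, with $q=\pi_2$, it is given by $g_j^\star=-\rho\log(q_j/b_j)$ and $f^\star=(g^\star)^c$. Moreover,*

$$\mathrm{SUOT}^\rho(\alpha,\beta)=\max_{g\in\mathbb{R}^M}D(g^c,g)=\langle a,f^\star\rangle. \tag{3}$$

See Appendix A.2 for the proof.

**Proposition 4** (Moving one atom). *Suppose that $x_i$ and $x$ both lie in $\mathcal{L}_j(g^\star)$, and let $\alpha'$ be obtained from $\alpha$ by replacing $x_i$ with $x$. Then*

$$\mathrm{SUOT}^\rho(\alpha',\beta)=\mathrm{SUOT}^\rho(\alpha,\beta)+a_i\big(c(x,y_j)-c(x_i,y_j)\big). \tag{4}$$

*In particular, $\nabla_{x_i}\mathrm{SUOT}^\rho(\alpha,\beta)=a_i\nabla_{x_i}c(x_i,y_j)$ whenever $c(\cdot,y_j)$ is differentiable at $x_i$.*

See Appendix A.3 for the proof.

## 3 Regularized Semi-Unbalanced Optimal Transport

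### 3.1 Primal and Dual Formulations

**Definition 5** (RSUOT [12]). *For $\varepsilon,\rho>0$,*

$$\mathrm{RSUOT}^\rho_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(a)}P_\varepsilon(\pi),\qquad P_\varepsilon(\pi)=P(\pi)+\varepsilon\,\mathrm{KL}(\pi|a\otimes b).$$

The corresponding dual objective, defined on all of $\mathbb{R}^N\times\mathbb{R}^M$, is

$$D_\varepsilon(f,g)=D(f,g)-\varepsilon\Big(\sum_{i,j}\pi^{f,g}_{i,j}-1\Big),\qquad \pi^{f,g}_{i,j}=a_ib_j\,e^{(f_i+g_j-c_{i,j})/\varepsilon}.$$

**Proposition 6** (Regularized duality [12, Equation (25)]). *The function $D_\varepsilon$ has a unique maximizer $\hat z=(\hat f,\hat g)$, and $\mathrm{RSUOT}^\rho_\varepsilon(\alpha,\beta)=D_\varepsilon(\hat z)$.*

See Appendix B.1 for the proof.

### 3.2 Convergence of Sinkhorn's Algorithm

Let $\kappa=\rho/(\rho+\varepsilon)<1$. Define

$$F(g)_i=-\varepsilon\log\sum_j b_je^{(g_j-c_{i,j})/\varepsilon},\qquad G(f)_j=-\kappa\varepsilon\log\sum_i a_ie^{(f_i-c_{i,j})/\varepsilon},$$

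and measure pairs of potentials in the norm

$$\|(f,g)\|=\max\big(\|f\|_\infty,\ \|g\|_\infty/\sqrt\kappa\big).$$

**Theorem 7** ([12, Theorem 11], with sharp rates).

*(i) From any $f^0$, let $g^{t+1}=G(f^t)$ and $f^{t+1}=F(g^{t+1})$. For $t\geq1$, the pairs $z^t=(f^t,g^t)$ satisfy*

$$\|z^{t+1}-\hat z\|\leq\kappa\,\|z^t-\hat z\|.$$

*(ii) These iterates satisfy $D_\varepsilon(z^t)=D(z^t)$ for $t\geq1$.*

*(iii) From any $\tilde z^0=(\tilde f^0,\tilde g^0)$, let $\tilde f^{t+1}=\frac12(\tilde f^t+F(\tilde g^t))$ and $\tilde g^{t+1}=\frac12(\tilde g^t+G(\tilde f^t))$. For $t\geq0$,*

$$\|\tilde z^{t+1}-\hat z\|\leq\frac{1+\sqrt\kappa}{2}\,\|\tilde z^t-\hat z\|.$$

*For every $a$, $b$ and $C$, each of the two factors is attained at every step for a suitable initialization.*

See Appendix B.2 for the proof. Over two steps, (iii) gives the factor $(1+2\sqrt\kappa+\kappa)/4$. This is smaller than the factor $(3+\kappa)/4$ obtained in [12] in an equivalent norm.

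## 4 Conclusion

The dual solution of SUOT can be read off the free marginal of an optimal plan, and a transfer between two entries certifies it. In the regularized case, the fixed point of one contraction plays the same role. Both arguments depend on the relaxation: with two prescribed marginals, the transfer is no longer admissible and the contraction factor becomes one.

## A Proofs of Section 2

### A.1 Proof of Theorem 2

The continuous function $P$ has a minimizer $\pi$ on the nonempty compact set $\Pi(a)$. Put $q=\pi_2$ and

$$\ell_{i,j}=c_{i,j}+\rho\log(q_j/b_j)\in[-\infty,+\infty).$$

**Step 1: moving mass.** Suppose that $\pi_{i,j}>0$, so that $q_j>0$ and $\ell_{i,j}$ is finite. For $k\neq j$ and $0\leq t<\pi_{i,j}$, move mass $t$ from entry $(i,j)$ to entry $(i,k)$. The plan stays in $\Pi(a)$. Its cost $p(t)$ is continuous in $t$, and for $t>0$,

$$p'(t)=c_{i,k}+\rho\log\frac{q_k+t}{b_k}-c_{i,j}-\rho\log\frac{q_j-t}{b_j}\ \xrightarrow[t\downarrow0]{}\ \ell_{i,k}-\ell_{i,j}.$$

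A negative limit, including $-\infty$, would give $p(t)<p(0)$ for small $t>0$, contradicting minimality. Hence

$$\pi_{i,j}>0\quad\Longrightarrow\quad\min_k\ell_{i,k}=\ell_{i,j}>-\infty. \tag{5}$$

Since $\pi$ has a positive entry, every $q_k$ is positive. We can therefore define the real vectors

$$g_j^\star=-\rho\log(q_j/b_j),\qquad f_i^\star=\min_k\ell_{i,k}=\min_k(c_{i,k}-g^\star_k),$$

and $(f^\star,g^\star)\in\Gamma(C)$ by construction.

**Step 2: comparing values.** Let $(f,g)\in\Gamma(C)$ and put $s_j=(g_j^\star-g_j)/\rho$. We have $P(\pi)=\langle C,\pi\rangle-\langle q,g^\star\rangle$ and $b_je^{-g_j/\rho}=q_je^{s_j}$. Since $\pi$ has marginals $a$ and $q$, and both $q$ and $b$ sum to one, this gives

$$P(\pi)-D(f,g)=\sum_{i,j}\pi_{i,j}\,(c_{i,j}-f_i-g_j)+\rho\sum_j q_j\,(e^{s_j}-1-s_j). \tag{6}$$

Every term on the right is nonnegative. At $(f^\star,g^\star)$, the first sum vanishes by (5) and the second because $s=0$. Thus $D$ attains its maximum over $\Gamma(C)$ at $(f^\star,g^\star)$, with value $P(\pi)=\mathrm{SUOT}^\rho(\alpha,\beta)$. ∎

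### A.2 Proof of Proposition 3

Appendix A.1 applies to any optimal plan $\pi$. At a maximizer $(f,g)$, every term of (6) vanishes. As $q>0$, this forces $s=0$, that is, $g=g^\star$. Each row $i$ contains some $\pi_{i,j}>0$, and then $f_i=c_{i,j}-g_j^\star=f_i^\star$.

The pairs $(g^c,g)$ all lie in $\Gamma(C)$ and include $(f^\star,g^\star)$, which gives the first equality in (3). The second follows from $\sum_jb_je^{-g_j^\star/\rho}=\sum_jq_j=1$. ∎

### A.3 Proof of Proposition 4

Let $\delta=a_i(c(x,y_j)-c(x_i,y_j))$. By (5), an optimal plan $\pi$ sends all the mass of row $i$ to column $j$. Replacing $x_i$ with $x$ therefore changes $P(\pi)$ by $\delta$, and (1) gives "$\leq$" in (4).

Since both points lie in $\mathcal{L}_j(g^\star)$, the replacement also changes $D((g^\star)^c,g^\star)$ by $\delta$, and (3) gives "$\geq$". The gradient formula follows because the cell is open. ∎

## B Proofs of Section 3

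**Preliminaries.** Both $F$ and $G$ reverse the componentwise order, and for $r\in\mathbb{R}$,

$$F(g+r\mathbf{1})=F(g)-r\mathbf{1},\qquad G(f+r\mathbf{1})=G(f)-\kappa r\mathbf{1}. \tag{7}$$

Applying $F$ to $g-r\mathbf 1\leq g'\leq g+r\mathbf 1$, with $r=\|g-g'\|_\infty$, shows that $F$ is $1$-Lipschitz for the maximum norm. In the same way, $G$ is $\kappa$-Lipschitz. For $z=(f,g)$ and $z'=(f',g')$, the map $T(f,g)=(F(g),G(f))$ therefore satisfies

$$\|Tz-Tz'\|\leq\max\big(\|g-g'\|_\infty,\ \sqrt\kappa\,\|f-f'\|_\infty\big)=\sqrt\kappa\,\|z-z'\|. \tag{8}$$

A strict contraction of a complete metric space has a unique fixed point. Call that of $T$ $\hat z=(\hat f,\hat g)$.

### B.1 Proof of Proposition 6

Using $1/(\kappa\varepsilon)=1/\varepsilon+1/\rho$, we find that the marginals of $\pi^{f,g}$ are

$$(\pi_1^{f,g})_i=a_i\,e^{(f_i-F(g)_i)/\varepsilon},\qquad(\pi_2^{f,g})_j=b_je^{-g_j/\rho}\,e^{(g_j-G(f)_j)/(\kappa\varepsilon)}. \tag{9}$$

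The function $D_\varepsilon$ is smooth and concave, with partial derivatives $a_i-(\pi_1^{f,g})_i$ and $b_je^{-g_j/\rho}-(\pi_2^{f,g})_j$. By (9), its gradient vanishes exactly at the fixed points of $T$. Hence $\hat z$ is its unique maximizer.

Again by (9), the plan $\hat\pi=\pi^{\hat f,\hat g}$ has marginals $a$ and $\hat q=(b_je^{-\hat g_j/\rho})_j$. In particular, $\hat\pi$ and $\hat q$ have mass one, so $D_\varepsilon(\hat z)=\langle a,\hat f\rangle$. Substituting

$$c_{i,j}=\hat f_i-\rho\log\frac{\hat q_j}{b_j}-\varepsilon\log\frac{\hat\pi_{i,j}}{a_ib_j}$$

into $P_\varepsilon$ gives, for every $\pi\in\Pi(a)$,

$$P_\varepsilon(\pi)=\langle a,\hat f\rangle+\rho\,\mathrm{KL}(\pi_2|\hat q)+\varepsilon\,\mathrm{KL}(\pi|\hat\pi).$$

Both divergences are nonnegative and vanish at $\pi=\hat\pi$. Hence $\min_{\Pi(a)}P_\varepsilon=D_\varepsilon(\hat z)$. ∎

### B.2 Proof of Theorem 7

(i) For $t\geq1$ we have $f^t=F(g^t)$, so $z^{t+1}=\big(F(G(f^t)),G(F(g^t))\big)=T^2z^t$. Apply (8) twice.

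(ii) Since $f^t=F(g^t)$, the first marginal of $\pi^{f^t,g^t}$ is $a$ by (9). Its mass is thus one, and $D_\varepsilon(z^t)=D(z^t)$.

(iii) We have $\tilde z^{t+1}-\hat z=\frac12(\tilde z^t-\hat z)+\frac12(T\tilde z^t-T\hat z)$. Apply the triangle inequality and (8).

It remains to show sharpness. In (i), take $f^0=\hat f+\mathbf1$. Then (7) gives $z^t=\hat z+\kappa^t(\mathbf1,-\mathbf1)$ for $t\geq1$. In (iii), let $v=(\mathbf1,-\sqrt\kappa\,\mathbf1)$. By (7), $T(\hat z+rv)=\hat z+\sqrt\kappa\,rv$ for every $r\in\mathbb{R}$. Starting from $\tilde z^0=\hat z+v$ therefore gives $\tilde z^t=\hat z+\big(\frac{1+\sqrt\kappa}{2}\big)^tv$. ∎
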